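# Off-Policy Evaluation Under Heterogeneous Nonignorable Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subjects leave a study for reasons tied to their unrecorded next state, off-policy evaluation (OPE) usually relies on an observed shadow variable. We show that unobserved differences between subjects can replace it. Let the dropout model have a known strictly log-concave link, an unrestricted dependence on the missing transition, and a subject-level intercept with unknown distribution. The transition kernel is then identified if and only if the intercept is not constant. For the logistic link, three transitions per subject suffice and two do not. For this link and finite state spaces, we determine the minimax error jointly in the number of subjects, the horizon, the dropout rate and the amount of heterogeneity. We also give a confidence interval that adapts to the heterogeneity. Over a whole range of dropout rates, losing more subjects makes the value easier to estimate.

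## 1. Introduction

Off-policy evaluation estimates the value of a policy from trajectories logged under another. In healthcare these trajectories often end early, and the reason may be the very change in health that goes unrecorded. Wang, Xu, Lu and Song (2025) showed that such nonignorable dropout can bias the complete-case value estimator. They removed the bias by inverse probability weighting, and identified the weights through a *shadow variable*, which predicts the missing outcome but is excluded from the dropout model. They note that such a variable can be hard to find.

Their model gives every subject the same dropout propensity. In practice, some patients are more inclined to leave than others with the same record. This suggests a question:

*What happens to the identification of the policy value when subjects differ, in an unobserved way, in their tendency to drop out?*

An extra latent variable would normally make identification harder. Here it solves the problem. Informally, a subject who stays through a risky transition is probably of a persistent type, and is less likely to leave later. Later dropout therefore measures how risky the earlier, observed transitions were. The Markov property rules out a competing explanation through the dynamics.

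Our contributions are the following.

- We prove that any nonconstant random intercept identifies the transition kernel, and hence every policy value. The homogeneous model is exactly the unidentified case. Whether dropout is ignorable is identified even when the link is unknown.
- For the logistic link used by Wang et al., we recover the kernel explicitly from three transitions, and show that two are insufficient.
- For finite state spaces, we prove that the minimax error is of order
$$
\mathcal R=\frac1{\sqrt{n\tau}}+\min\Big\{\lambda,\ \frac{1}{v\,\tau\sqrt{n\lambda}}\Big\},\qquad \tau=\min\{T,1/\lambda\}.\tag{1}
$$
Here $n$ is the number of subjects, $T$ the horizon, $\lambda$ the order of the dropout probability per step, and $v$ the frailty variance. Our estimator and confidence interval attain (1) without knowing $v$.

## 2. Related Work

**OPE with missing data.** Besides Wang et al. (2025), Wei, Qu and Miao (2026) treat missing rewards with future states as shadow variables, and Díaz (2026) uses treatments in that role. Li, Miao and Tchetgen Tchetgen (2023) weaken the associated completeness condition, and Bücker (2026) studies weak shadow variables. All of these exclude an observed variable from the missingness model. We let dropout depend on every coordinate of the transition, and we use no refreshment sample (Hirano et al., 2001).

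**Instruments for missingness.** The closest identification result is Example 2 of Sun et al. (2018). It identifies the response model $\operatorname{expit}\{q(Z)+h(Y)\}$ when $Z$ is an observed instrument. Our intercept plays the role of $q(Z)$, but it is never observed and its law is unknown. It cannot be estimated subject by subject either, since each subject drops out at most once.

**Frailty and panel data.** The selective survival of robust subjects is classical (Vaupel et al., 1979). It underlies the identification of mixed hazard models with observed covariates (Elbers and Ridder, 1982; Brinch, 2007). In our problem, the covariate that drives the hazard is missing precisely when the event occurs, and its law is the target. Wu and Carroll (1988) and Sasaki (2015) study latent types that affect both outcomes and attrition, where the type is itself a source of bias. Our moment conditions hold for every value of the intercept, following the idea of functional differencing (Bonhomme, 2012; Honoré and Weidner, 2020; Dobronyi et al., 2026). We know of no earlier result that identifies nonignorable dropout from frailty alone, or that gives the rate (1).

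## 3. Preliminaries

The action space $\mathcal A$ is finite. The state space $\mathcal S$ is $\mathbb R^d$, $[0,1]^d$, or a finite set with at least two points. Densities are taken with respect to Lebesgue or counting measure. For a transition $e=(s,a,s')$, put
$$q(e)=b(a\mid s)\,p(s'\mid s,a),$$
where the behavior policy $b$ and the kernel $p$ are both unknown. A *path* is a sequence of consecutive transitions, and a *loop* is a transition $*=(s,a,s)$. We write $*^jw$ for $j$ loops followed by the path $w$.

The reward is $R_{t+1}=r(S_t,A_t,S_{t+1})$, with $r$ known and $|r|\le1$. A noisy reward can be appended to the state. For a target policy $\pi$, a discount $\gamma\in(0,1)$ and a reference law $\mathbb G$, the value is
$$V^\pi(\mathbb G)=\mathbb E_{\pi,\,S_0\sim\mathbb G}\sum_{t\ge0}\gamma^tR_{t+1}.$$

We observe $n$ independent subjects. The response indicators satisfy $1=\eta_0\ge\eta_1\ge\cdots$, and $(S_t,A_t)$ is recorded when $\eta_t=1$ and $t\le T$. The dropout time is $C=\sup\{t:\eta_t=1\}$. The case $T=\infty$ means that subjects are followed until they leave.

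## 4. Off-Policy Evaluation with Heterogeneous Dropout

### 4.1 The Dropout Mechanism

A *link* is an increasing function $G:\mathbb R\to(0,1)$ with $\log G$ strictly concave. The logistic, probit and proportional-hazards links qualify.

**Assumption 4.1 (Frailty).** Each subject has a latent real variable $U$, with law $\mu_s$ given $S_0=s$. Given $(U,S_0)$, the complete trajectory is Markov with transition density $q$. Given $U$ and the complete trajectory, a subject with $\eta_t=1$ has $\eta_{t+1}=1$ with probability
$$G\{U+h(S_t,A_t,S_{t+1})\}.$$

The function $h$ and the laws $\mu_s$ are unknown. A constant $U$ gives the mechanism of Wang et al. (2025, Assumption 4.4). Dropout is ignorable in their sense exactly when $h(s,a,s')$ does not depend on $s'$.

*Remark 4.2.* For finite $\mathcal S$, the exclusion of $U$ from $p$ already follows from the Markov assumption of OPE. Suppose type $U$ had its own positive kernel $p_U$, while the complete data were Markov with kernel $p$. Transition frequencies along a complete trajectory would converge to both, so $p_U=p$ almost surely.

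Put $k_u(e)=q(e)G\{u+h(e)\}$, and extend $q$ and $k_u$ to paths by multiplication. Given $S_0=s$, the density of observing $w$ as the initial segment of a trajectory is
$$F(w)=\int k_u(w)\,\mu_s(du).\tag{2}$$

### 4.2 Identification

A quantity is *identified* at a model if it is the same in every model with the same observed law. In this subsection all models satisfy Assumption 4.1 and the positivity and continuity conditions of Assumption A.1.

**Theorem 4.3 (Identification by heterogeneity).** *Let $T=\infty$.*

*(a) For any known link, $p$ is identified if and only if $U$ is not almost surely constant.*

*(b) If $U$ is not constant, the ordering of transitions by $h$ is identified even when the link is unknown. In particular, the observed law determines whether dropout is ignorable.*

Ignorability cannot be checked in general (Molenberghs et al., 2008; Wang et al., 2025, Remark 4.3). Within our model, part (b) shows that this obstacle arises only for identical subjects.

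From now on $G$ is logistic. Write $c=e^{-U}$ and $o(e)=e^{-h(e)}$, so that the dropout odds are $c\,o(e)$ and
$$k_c(e)=\frac{q(e)}{1+c\,o(e)}.$$
Fix a loop $*$, and put $z_c=k_c(*)$ and $\rho(e)=o(e)/o(*)$. Direct substitution gives, for every $c\ge0$ and every transition $e$,
$$z_c=L_e(z_c)\,k_c(e),\qquad L_e(z)=\frac{\rho(e)q(*)+\{1-\rho(e)\}z}{q(e)}=:\beta_{0,e}+\beta_{1,e}z.\tag{3}$$
The line $L_e$ does not depend on $c$. Take $*=(s,a,s)$ and $e=(s,a,s')$. Integrating (3), and then (3) multiplied by $z_c$, gives
$$F(*)=\beta_{0,e}F(e)+\beta_{1,e}F(*e),\qquad F(*^2)=\beta_{0,e}F(*e)+\beta_{1,e}F(*^2e).\tag{4}$$
Setting $c=0$ in (3), and using the normalization of $p$, gives
$$\frac1{q(e)}=\beta_{1,e}+\frac{\beta_{0,e}}{q(*)},\qquad \int q(s,a,s')\,ds'=b(a\mid s).\tag{5}$$

**Theorem 4.4 (Three transitions).** *Suppose that no $\mu_s$ is a point mass.*

*(a) If $T\ge3$, equations (4)–(5) identify $p$. For finite $\mathcal S$, solving their empirical versions gives a $\sqrt n$-consistent, asymptotically normal estimator of $V^\pi(\mathbb G)$.*

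*(b) If $T=2$, the value need not be identified, even with two states and $U$ independent of $S_0$.*

Equations (4)–(5) involve only transitions out of one pair $(s,a)$. For finite $\mathcal S$, part (a) therefore also holds when each subject has a separate intercept $U(s,a)$ for every pair, nonconstant given $S_0=s$. This is the exponential tilting model of Wang et al. with a subject-specific baseline and an unrestricted tilt.

### 4.3 Value Estimation and Inference

Let $\mathcal S$ be finite and $6\le T\le\infty$. Assumption A.2 defines a class $\mathcal M(\lambda,v)$, in which $c$ is of order one, $o$ is of order $\lambda$, and $\operatorname{Var}(c)\ge v$. To reach the optimal rate, we supplement equations like (4) with moments that use *later dropout* as an instrument.

Fix one loop $*=(s_0,a_0,s_0)$, and let
$$m=\min\{\lfloor (T-4)/2\rfloor,\ \lfloor1/\lambda\rfloor\},$$
which is of order $\tau$. For a path $w$ from $s_0$, let $I_t(w)$ indicate that the complete trajectory is at $s_0$ at time $t$ and then follows $w$. With $\mathbb E_n$ the average over subjects, define the observable statistics
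$$
\widehat N(w)=\mathbb E_n\frac1m\sum_{t=1}^m I_t(w)\,\eta_{t+|w|},\qquad
\widehat N^\dagger(w)=\mathbb E_n\frac1m\sum_{t=1}^m I_t(w)\,(\eta_{t+|w|}-\eta_{t+|w|+m}),
$$
for $|w|\le5$ and $|w|\le4$ respectively. The second counts the occurrences of $w$ that are followed by dropout within $m$ steps. Extend $\widehat N$, $\widehat N^\dagger$, $q$ and $k_c$ linearly to formal combinations of paths.

A candidate parameter $\tilde\theta=(\tilde q,\tilde\rho)$, in the compact set $\Theta$ of Appendix A, defines lines $\tilde L_e$ through (3). Put $e_s=(s_0,a_0,s)$, so that $e_{s_0}=*$. For $e=(s,a,s')$, let
$$X_e=\tilde L_e(*)\,\tilde L_{e_s}(*)\,e_s\,e,$$
where the polynomial in $*$ prepends loops. This is a combination of paths from $s_0$ to $s'$ of length at most four. At the true parameter, (3) gives $k_c(X_e)=z_c^2$ for all $e$ and $c$. We therefore use the criterion
$$
\widehat{\mathcal L}(\tilde\theta)=\max_{e=(s,a,s')}\max\Big\{|\widehat N(X_e-X_*)|,\ \ |\widehat N(*(X_e-X_*))|,\ \ \frac{|\widehat N^\dagger(X_e-X_{e_{s'}})|}{\sqrt{\lambda\tau}}\Big\}.\tag{6}
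$$

Let $\widehat V^\pi$ be the value computed from a minimizer of (6). In the manner of Anderson and Rubin (1949), let $\mathrm{CI}$ be the smallest interval containing the values of all $\tilde\theta\in\Theta$ with $\widehat{\mathcal L}(\tilde\theta)\le K(\alpha n\tau)^{-1/2}$. Both constructions are finite-dimensional. They use the order $\lambda$ of the dropout rate, but neither $v$ nor an estimate of the frailty law.

**Theorem 4.5 (Adaptive upper bound).** *There are constants $K,K_1$, depending only on $\gamma$ and the constants of Assumption A.2, with the following property. Let $\alpha\in(0,1)$ and $\alpha n\ge K_1$. For every $\lambda\in(0,1]$, $v\in[0,1/4]$ and model in $\mathcal M(\lambda,v)$, with probability at least $1-\alpha$ the interval $\mathrm{CI}$ contains both $V^\pi(\mathbb G)$ and $\widehat V^\pi$, and has length at most $K_1\alpha^{-1/2}\mathcal R$. The same event serves for all target policies.*

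**Theorem 4.6 (Lower bound).** *There are a reward function and a constant $K_2>0$ such that, for all $n,T,\lambda,v$ and $\pi$, every estimator has error at least $K_2\mathcal R$ with probability at least $3/8$ under some model in $\mathcal M(\lambda,v)$.*

At $v=0$ the minimum in (1) is read as $\lambda$, so the interval remains valid when the value is unidentified. For fixed $v>0$ and $n\ge T$, there are four regimes.

| Dropout rate $\lambda$ | Minimax error |
|---|---|
| below $(nT)^{-1/2}$ | $(nT)^{-1/2}$ |
| from $(nT)^{-1/2}$ to $(nT^2)^{-1/3}$ | $\lambda$ |
| from $(nT^2)^{-1/3}$ to $1/T$ | $T^{-1}(n\lambda)^{-1/2}$ |
| above $1/T$ | $(\lambda/n)^{1/2}$ |

In the third regime the error decreases as dropout increases. At $\lambda=1/T$, where a constant fraction of subjects is lost, the complete-data rate returns. For fixed $T$, the least favorable dropout rate forces an error of order $n^{-1/3}$, so root-$n$ estimation cannot be uniform in $\lambda$.

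The proofs are in Appendices B and C.

## 5. A Worked Example

Take two states and one action, with each next state equally likely and reward $r=s'$. Let $c$ be $1$ or $3$ with equal probability. Let $o=1/3$ for moves into state $0$, and $o=1$ for moves into state $1$. From state $0$, with $e$ the move to state $1$,
$$F(*)=\tfrac5{16},\quad F(e)=\tfrac3{16},\quad F(*^2)=\tfrac{13}{128},\quad F(*e)=\tfrac1{16},\quad F(*^2e)=\tfrac{11}{512}.$$
Complete cases at the first step give a mean reward of $3/8$. Equations (4) give $(\beta_{0,e},\beta_{1,e})=(3,-4)$. With $z=q(*)$, equation (5) becomes $1/(1-z)=3/z-4$. Its only root in $(0,1)$ is $1/2$, which gives the correct mean reward.

## 6. Summary

Latent differences in dropout propensity identify the policy value without an auxiliary variable, at the statistical cost (1). The price is a common additive index with a known link, and a frailty that does not influence the logged actions. The identification results cover continuous states. The rate is proved only for finite states and the logistic link, and we have not optimized its dependence on the number of states.

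## Appendix A. Assumptions

**Assumption A.1.** The initial density, $b$ and $p$ are positive and continuous. The function $h$ is continuous, and $s\mapsto\mu_s$ is weakly continuous.

These conditions make (2) continuous in $w$. The observed law therefore determines $F(w)$ at every path of length at most $T$, including paths with loops. It also determines $b$, the law of $A_0$ given $S_0$. Conversely, the initial density, $b$ and these values of $F$ determine the observed law.

**Assumption A.2.** Fix $B\ge2$ and $0<\kappa\le1/(4|\mathcal S||\mathcal A|)$. For $\lambda\in(0,1]$ and $v\in[0,1/4]$, the class $\mathcal M(\lambda,v)$ consists of the logistic models of Assumption 4.1 with
$$q(e)\ge\kappa,\qquad B^{-1}\le c\le B,\qquad \lambda/B\le o(e)\le B\lambda,\qquad \operatorname{Var}(c)\ge v.$$

The joint law of $(c,S_0)$ is otherwise arbitrary. The set $\Theta$ consists of the pairs $(\tilde q,\tilde\rho)$ in which $\tilde q\ge\kappa$ sums to one over the transitions out of each state, $B^{-2}\le\tilde\rho\le B^2$, and $\tilde\rho(*)=1$.

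## Appendix B. Identification Results

### B.1 Proof of Theorem 4.3

Repeated loops separate the latent types. Two distinct types then determine $p$ by monotonicity. Let a second model, marked by tildes, have the same observed law, and suppose that $U$ is not constant.

**Step 1. Matching the types.** Fix $s$ and a loop $*$ at $s$. The map $z(u)=k_u(*)$ is bounded, continuous and strictly increasing. For every path $w$ from $s$, including the empty path,
$$F(*^jw)=\int z(u)^j\,k_u(w)\,\mu_s(du),\qquad j\ge0.$$
A finite measure on a bounded interval is determined by its moments. Hence $z(U)$ and $\tilde z(\tilde U)$ have the same law $\zeta$ given $S_0=s$, and for each $w$,
$$k_{z^{-1}(x)}(w)=\tilde k_{\tilde z^{-1}(x)}(w)\quad\text{for $\zeta$-almost every }x.$$
Apply this to a countable dense set of paths of lengths one and two. By continuity, for almost every $x$ it holds for all such paths.

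Any transition is the second step of a path from $s$, so division gives $k_{z^{-1}(x)}=\tilde k_{\tilde z^{-1}(x)}$ on all transitions. Thus, for every $s$ and $\mu_s$-almost every $u$, there is $\tilde u$ with $k_u=\tilde k_{\tilde u}$. Since $U$ is not constant, there are two such values $u_0<u_1$. Monotonicity gives $\tilde u_0<\tilde u_1$.

**Step 2. Comparing two types.** Put $d=u_1-u_0$ and $x_e=u_0+h(e)$, and define $\tilde d$ and $\tilde x_e$ likewise. Then
$$q(e)G(x_e)=\tilde q(e)\tilde G(\tilde x_e),\qquad \frac{G(x_e+d)}{G(x_e)}=\frac{\tilde G(\tilde x_e+\tilde d)}{\tilde G(\tilde x_e)}.$$
By strict log-concavity, the two ratios are strictly decreasing in $x_e$ and $\tilde x_e$ respectively. So $h$ and $\tilde h$ order the transitions identically, which proves (b).

Now let $\tilde G=G$. If $\tilde d\ge d$, then
$$\frac{G(\tilde x_e+d)}{G(\tilde x_e)}\le\frac{G(x_e+d)}{G(x_e)},$$
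so $\tilde x_e\ge x_e$ and $\tilde q(e)\le q(e)$ for all $e$. If $\tilde d\le d$, the inequalities reverse. Both $q$ and $\tilde q$ are continuous and integrate to one out of each state. Hence $\tilde q=q$, and so $\tilde p=p$.

**Step 3. Constant frailty.** Suppose instead that $U\equiv u$. Take a nonzero continuous function $\varphi(s,a,s')$ of compact support with $\int\varphi\,ds'=0$. For small $t\ne0$, set
$$\tilde p=p+t\varphi,\qquad \tilde h=G^{-1}\{G(u+h)\,p/\tilde p\}-u.$$
These are well defined because the range of $G$ is open. The new model has the same $k_u$ and $b$, and thus the same observed law, but $\tilde p\ne p$. ∎

### B.2 Proof of Theorem 4.4

**Part (a).** The determinant of (4) is
$$F(e)F(*^2e)-F(*e)^2=\int k_c(e)\,d\mu_s\int z_c^2k_c(e)\,d\mu_s-\Big(\int z_ck_c(e)\,d\mu_s\Big)^2.$$
It is positive by Cauchy–Schwarz, since $z_c$ is not constant. Any logistic model with the same observed law satisfies (4), so it has the same coefficients $\beta_{0,e}>0$ and $\beta_{1,e}$.

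The first equation in (5) makes every $q(s,a,s')$ a strictly increasing function of $q(*)$. The second equation then allows only one value of $q(*)$. This identifies $p$.

For finite $\mathcal S$, the derivative of $\sum_{s'}q(s,a,s')$ with respect to $q(*)$ is positive. By the implicit function theorem, $p$ is a smooth function of finitely many observed frequencies near their true values. The value is smooth in $p$, so the delta method applies.

**Part (b).** Let the next state be $j\in\{0,1\}$ with probability $p_j$, whatever the current state and action. Let $o=1/x_j$ for moves into $j$, where $x_0\ne x_1$, and let $r=s'$.

Choose $\bar c,y,v>0$ with $\bar cy>v$. Let $c$ be independent of $S_0$, with law equal to the spectral measure of
$$\begin{pmatrix}\bar c&\sqrt v\\ \sqrt v&y\end{pmatrix}$$
at the first basis vector. This is a two-point law on $(0,\infty)$, and
$$\phi(x):=\frac1{\mathbb E\,(x+c)^{-1}}=x+\bar c-\frac v{x+y}.$$
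Write $\phi_j=\phi(x_j)$, and label paths by their successive destinations. Omitting the factors of $b$, partial fractions give
$$F(j)=\frac{p_jx_j}{\phi_j},\qquad F(jl)=F(j)F(l)\Big\{1+\frac v{(x_j+y)(x_l+y)}\Big\},$$
where the case $j=l$ follows by taking a limit.

These quantities are unchanged by the substitution
$$x_j\to x_j+t,\quad y\to y-t,\quad \bar c\to\bar c-t+u,\quad p_j\to p_j\frac{1+u/\phi_j}{1+t/x_j}.$$
For small $t$, the condition $p_0+p_1=1$ determines a smooth $u(t)$ with $u(0)=0$. The derivative of $p_j$ at $t=0$ is $p_j\{u'(0)/\phi_j-1/x_j\}$. It cannot vanish for both $j$, because $x/\phi(x)=\mathbb E\{x/(x+c)\}$ is strictly increasing. So the value $p_1/(1-\gamma)$ changes while the observed law stays fixed. ∎

## Appendix C. Estimation Results

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\kappa,B,\gamma)$. We use $m\asymp\tau$, $\lambda m\le1$ and $\lambda\tau\le1$ throughout.

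Let $N$ and $N^\dagger$ be the expectations of $\widehat N$ and $\widehat N^\dagger$, and let $\mathcal L$ be (6) computed from them. Let $D_c(s)$ be the probability that a subject of type $c$ at state $s$ leaves within $m$ steps. For a path $w$ from $s_0$ to $s'$, the Markov property gives
$$N(w)=\int k_c(w)\,\nu(dc),\qquad N^\dagger(w)=\int k_c(w)D_c(s')\,\nu(dc),\tag{7}$$
where $\nu(dc)=m^{-1}\sum_{t=1}^m\Pr(\eta_t=1,\,S_t=s_0,\,c\in dc)$. The density of $\nu$ with respect to the law of $c$ lies in $[\kappa e^{-B^2},1]$.

The quantity $1-D_c(s)$ is an average of products of $m$ factors $\{1+c\,o(e)\}^{-1}$. Hence, for $c\in[1/B,B]$,
$$z_c\asymp1,\qquad q(*)-z_c\asymp\lambda,\qquad -\partial_cz_c\asymp\lambda,\qquad D_c(s)\lesssim\lambda\tau,\qquad \partial_cD_c(s)\asymp\lambda\tau.\tag{8}$$

### C.1 Sampling Error

**Lemma C.1.** *Put $\epsilon=(\alpha n\tau)^{-1/2}$. With probability at least $1-\alpha$, every combination $X$ of paths of the permitted lengths, with $O(1)$ coefficients, satisfies*
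$$|\widehat N(X)-N(X)|\lesssim\epsilon\{1+\sqrt\tau|q(X)|\},\qquad |\widehat N^\dagger(X)-N^\dagger(X)|\lesssim\sqrt{\lambda\tau}\,\epsilon\{1+\sqrt\tau|q(X)|\}.$$

*Proof.* Let $\varnothing$ be the empty path at $s_0$. Then $X$ equals $q(X)\varnothing$ plus a combination, with $O(1)$ coefficients, of the finitely many elements $w-q(w)\varnothing$. We bound variances for each of these.

A subject's contributions to $\widehat N(\varnothing)$ and $\widehat N^\dagger(\varnothing)$ lie in $[0,1]$. The latter is nonzero with probability $O(\lambda\tau)$. The two variances are therefore $O(1/n)$ and $O(\lambda\tau/n)$.

For $w-q(w)\varnothing$, put $C'=\min(C,2m+4)$. On $\{C'=j\}$, a subject's contribution to either statistic has the form
$$\frac1m\Big[\sum_{t\in J}\{I_t(w)-q(w)I_t(\varnothing)\}+O(1)\Big],$$
where $J\subset[1,m]$ is a deterministic interval depending on $j$. Each summand is bounded, has mean zero given the complete history up to $S_t$, and is determined by time $t+5$. The second moment of the sum under the complete-data law is thus $O(m)$.

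Given $c$ and the complete trajectory, $\{C'=j\}$ has probability at most $B^2\lambda$ for each $j<2m+4$. The remaining value $j=2m+4$ has probability at most one and contributes nothing to $\widehat N^\dagger$. Summing over $j$ gives variances $O(1/(n\tau))$ for $\widehat N$ and $O(\lambda/n)$ for $\widehat N^\dagger$. Chebyshev's inequality and a finite union bound complete the proof. ∎

### C.2 Stability of the Moment Equations

**Lemma C.2.** *For any $\epsilon>0$ and $\tilde\theta\in\Theta$ with $\mathcal L(\tilde\theta)\le\epsilon$,*
$$\|\tilde q-q\|_\infty\lesssim\epsilon+\min\Big\{\lambda,\ \frac{\epsilon}{v\sqrt{\lambda\tau}}\Big\}.$$

*Proof.* The first moment in (6) fixes each line at one point. For small $\lambda$, the dropout moments fix the slopes up to a term $\xi(s')-\xi(s)$, which a maximum principle removes. For large $\lambda$, the second moment fixes the slopes directly.

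**Step 1. Notation.** On $Z=[z_B,q(*)]$, an interval of length $O(\lambda)$, we have $L_e\asymp1$. Put
$$g_e=\tilde L_e/L_e-1,\qquad \sigma_e=g_e'(q(*)),\qquad \sigma=\max_e|\sigma_e|.$$
Then $g_*=0$ and $\sigma\lesssim1$. Since $L_e$ and $\tilde L_e$ are affine,
$$g_e'(z)=\sigma_e\,L_e(q(*))^2/L_e(z)^2.\tag{9}$$
The factor multiplying $\sigma_e$ is $\asymp1$ and equals $1+O(\lambda)$. By (3),
$$k_c(X_e)=z_c^2\{1+g_{e_s}(z_c)\}\{1+g_e(z_c)\}.\tag{10}$$
Put $\omega=1-\tilde q(*)/q(*)$. Evaluating both lines at $q(*)$ gives the exact identity
$$q(e)-\tilde q(e)=\tilde q(e)\,g_e(q(*))+q(e)\tilde\rho(e)\,\omega.\tag{11}$$
The left side sums to zero over the transitions out of any state.

We also use a mean value formula. If $H$ is continuously differentiable on $Z$ and $Y_c$ is monotone in $c$, then under any law for $c$ on $[1/B,B]$,
$$\operatorname{Cov}(H(z_c),Y_c)=H'(\bar z)\operatorname{Cov}(z_c,Y_c)\quad\text{for some }\bar z\in Z.\tag{12}$$
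To see this, write both covariances using an independent copy $c'$, and note that $(z_c-z_{c'})(Y_c-Y_{c'})$ has constant sign.

**Step 2. One point on each line.** Let $e$ leave $s$, and suppose that
$$|g_{e_s}|\le1/2\quad\text{on }Z.\tag{13}$$
This always holds for $s=s_0$. By (7) and (10), for $j=0,1$,
$$\Big|\int z_c^j\,g_e(z_c)\,z_c^2\{1+g_{e_s}(z_c)\}\,\nu(dc)\Big|=|N(*^j(X_e-X_{e_s}))|\le2\epsilon.\tag{14}$$
Take $j=0$. The intermediate value theorem gives a point of $[z_B,z_{1/B}]$ at which $|g_e|\lesssim\epsilon$. Its distance from $q(*)$ is $\asymp\lambda$. Integrating (9) from that point gives
$$\sup_Z|g_e|\lesssim\epsilon+\lambda|\sigma_e|,\qquad g_e(q(*))=\lambda\ell_e\sigma_e+O(\epsilon),\quad\text{with }\ell_e\asymp1.\tag{15}$$

**Step 3. Small $\lambda$.** Let $\lambda_0$ be a small constant, chosen below. The lemma is trivial if $\epsilon>\lambda_0$, so suppose that $\lambda,\epsilon\le\lambda_0$.

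Each $e_s$ leaves $s_0$, so (15) applies to it and yields (13) for every $s$. Hence (15) holds for all $e$, and $|g_e|\lesssim\epsilon+\lambda$. Summing (11) over the transitions out of one state gives $|\omega|\lesssim\epsilon+\lambda$. Therefore $\|\tilde q-q\|_\infty\lesssim\epsilon+\lambda$.

For the other bound, let $v>0$. Fix $e=(s,a,s')$ and put
$$H=(1+g_{e_s})(1+g_e)-(1+g_{e_{s'}}).$$
Work under the probability law proportional to $z_c^2\nu(dc)$, under which $\operatorname{Var}(c)\gtrsim v$. All paths in $X_e-X_{e_{s'}}$ end at $s'$. So (7) and (10) give
$$|\mathbb EH(z_c)|\lesssim\epsilon,\qquad |\mathbb E\{H(z_c)D_c(s')\}|\lesssim\epsilon\sqrt{\lambda\tau}.$$
Using (8), we obtain
$$|\operatorname{Cov}(H(z_c),D_c(s'))|\lesssim\epsilon\sqrt{\lambda\tau},\qquad|\operatorname{Cov}(z_c,D_c(s'))|\gtrsim v\lambda^2\tau.$$

Set $\xi(s)=\sigma_{e_s}$. By (9), throughout $Z$,
$$H'=\sigma_e+\xi(s)-\xi(s')+O\{(\lambda+\epsilon)\sigma\}.$$
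Formula (12) now yields
$$\lambda\,|\sigma_e-\{\xi(s')-\xi(s)\}|\lesssim\Delta:=\frac{\epsilon}{v\sqrt{\lambda\tau}}+(\lambda+\epsilon)\lambda\sigma.\tag{16}$$
Note that $\epsilon\le\Delta$. Substitute (15) and (16) into (11), and sum over the transitions out of $s$:
$$\sum_{e=(s,a,s')}\Big[\lambda\,\tilde q(e)\ell_e\{\xi(s')-\xi(s)\}+q(e)\tilde\rho(e)\,\omega\Big]=O(\Delta).$$

If $\omega\ge0$, choose $s$ to minimize $\xi$; otherwise choose it to maximize $\xi$. All terms then have the same sign, so
$$\lambda(\max\xi-\min\xi)+|\omega|\lesssim\Delta.$$
By (16), $\lambda\sigma+|\omega|\lesssim\Delta$. For $\lambda_0$ small enough, the term $(\lambda+\epsilon)\lambda\sigma$ in $\Delta$ is absorbed on the left. Equations (11) and (15) then give $\|\tilde q-q\|_\infty\lesssim\epsilon/(v\sqrt{\lambda\tau})$.

**Step 4. Large $\lambda$.** Let $\lambda>\lambda_0$. It suffices to prove $\|\tilde q-q\|_\infty\lesssim\epsilon/v$ when $\epsilon/v$ is below a small constant.

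Suppose that (13) holds, and use the probability law proportional to $z_c^2\{1+g_{e_s}(z_c)\}\nu(dc)$. By (14), $|\operatorname{Cov}(g_e(z_c),z_c)|\lesssim\epsilon$, while $\operatorname{Var}(z_c)\gtrsim v$. Equations (12), (9) and (15) give $\sup_Z|g_e|\lesssim\epsilon/v$.

Apply this first to the transitions out of $s_0$, which proves (13) for every $s$. Then apply it to all transitions. Summing (11) gives $|\omega|\lesssim\epsilon/v$, and (11) gives the claim. ∎

### C.3 Proof of Theorem 4.5

Work on the event of Lemma C.1, with $\epsilon=(\alpha n\tau)^{-1/2}$. At the true parameter $\theta$, each combination $X$ in (6) has $k_c(X)=0$ for all $c\ge0$. Taking $c=0$ gives $q(X)=0$, and (7) gives $\mathcal L(\theta)=0$. Hence $\widehat{\mathcal L}(\theta)\le K\epsilon$ for a suitable constant $K$. It follows that $\mathrm{CI}$ contains both $V^\pi(\mathbb G)$ and $\widehat V^\pi$.

Now let $\widehat{\mathcal L}(\tilde\theta)\le K\epsilon$, and take $X=X_e-X_*$. Since $k_c(X)=q(X)+O(\lambda)$ and $\nu$ has mass $\asymp1$, Lemma C.1 gives
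$$|q(X)|\lesssim\lambda+\epsilon+(\alpha n)^{-1/2}|q(X)|.$$
For $\alpha n\ge K_1$ the last term is absorbed, and
$$\sqrt\tau|q(X)|\lesssim\lambda\sqrt\tau+(\alpha n)^{-1/2}\lesssim1.$$
The same bound holds for the other combinations in (6), which arise by prepending $*$ or taking differences. A second use of Lemma C.1 gives $\mathcal L(\tilde\theta)\lesssim\epsilon$. Lemma C.2 then gives $\|\tilde q-q\|_\infty\lesssim\alpha^{-1/2}\mathcal R$.

Finally, $p(s'\mid s,a)=q(s,a,s')/\sum_xq(s,a,x)$ is Lipschitz in $q$ on $\Theta$. Subtracting the two Bellman equations gives, for every policy,
$$|\tilde V^\pi(\mathbb G)-V^\pi(\mathbb G)|\le(1-\gamma)^{-2}\max_{s,a}\|\tilde p(\cdot\mid s,a)-p(\cdot\mid s,a)\|_1.$$
This bounds the length of $\mathrm{CI}$. ∎

### C.4 Proof of Theorem 4.6

We use one pair of models for each term of (1). Split $\mathcal S$ into two nonempty groups labeled $y=\pm1$, and let the reward be the label of the next state. Fix $S_0$, and take uniform actions. Let the next state fall in group $y$ with probability $(1+y\delta)/2$, uniformly within the group. Every policy then has value $\delta/(1-\gamma)$. Let $c=1+x$, where $x=\pm\sqrt v$ with equal probability.

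The actions and the positions within groups are ancillary. A subject's data reduce to a string over $\{1,-1,\dagger\}$, which ends at the dropout symbol $\dagger$ or at length $T$. Call its law $Q_\delta$. If $n\,\mathrm{KL}(Q_0\|Q_\delta)\le1/8$, Pinsker's inequality bounds the total variation distance between the two samples by $1/4$. Any estimator then errs by at least $\delta/2$ with probability at least $3/8$ under one of the two models.

**Step 1. The sampling term.** Take $o\equiv\lambda$ and $\delta\le1/2$. Dropout is independent of the labels, with probability at least $\lambda/3$ per step. The expected number of observed labels is $O(\tau)$, so $\mathrm{KL}(Q_0\|Q_\delta)\lesssim\tau\delta^2$. We may take $\delta\asymp(n\tau)^{-1/2}$.

**Step 2. The selection term.** Take $\delta\le\lambda/8$, and set $o=\lambda+y\delta(1+\lambda)$ for moves into group $y$. This model lies in $\mathcal M(\lambda,v)$. Given $x$, the symbols are independent with law $P_{\delta,x}$, where
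$$P_{\delta,x}(y)=\frac1{2\{1+(1+x)\lambda+x\delta_y\}},\qquad \delta_y=\frac{y\delta}{1+y\delta}.$$
A subject with $x=0$ would thus carry no information about $\delta$. Expanding gives
$$P_{\delta,x}(y)-P_{0,x}(y)=-\frac{x\delta_y}{2(1+\lambda)^2}+O(v\delta\lambda),\qquad \delta_1+\delta_{-1}=O(\delta^2).\tag{17}$$

Let $P_\delta^\pm=(P_{\delta,\sqrt v}\pm P_{\delta,-\sqrt v})/2$, and use the norm
$$\|P\|^2=P(1)^2+P(-1)^2+P(\dagger)^2/\lambda.$$
The three probabilities sum to one, so (17) and the formula for $P_{\delta,x}$ give
$$\|P_\delta^+-P_0^+\|^2\lesssim v^2\delta^2\lambda,\qquad \|P_\delta^--P_0^-\|^2\lesssim v\delta^2,\qquad\|P_\delta^-\|^2\lesssim v\lambda.\tag{18}$$

After $t$ observed labels, let $\Lambda_\delta$ be the posterior log-odds of $x=\sqrt v$ against $x=-\sqrt v$ in model $\delta$. The next symbol has conditional law
$$P_\delta^++\tanh(\Lambda_\delta/2)\,P_\delta^-.\tag{19}$$
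We have $|\Lambda_0|\lesssim\sqrt v\lambda t$. Under $Q_0$, given survival, the labels are independent and uniform. Also,
$$\log\frac{P_{\delta,x}(y)}{P_{0,x}(y)}=-\frac{x\delta_y}{1+(1+x)\lambda}+O(v\delta^2).$$
So $\Lambda_\delta-\Lambda_0$ is a sum of $t$ independent terms, each of size $O(\sqrt v\delta)$ and mean $O(\sqrt v\delta^2)$. Its second moment is $O(v\delta^2t+v\delta^4t^2)$.

The difference between the laws (19) in models $\delta$ and $0$ is
$$(P_\delta^+-P_0^+)+\tanh(\Lambda_0/2)(P_\delta^--P_0^-)+\{\tanh(\Lambda_\delta/2)-\tanh(\Lambda_0/2)\}P_\delta^-.$$
By (18), its expected squared norm is $O\{v^2\delta^2\lambda(1+t+\lambda t^2)\}$. Both laws give mass $\gtrsim1$ to each label and $\gtrsim\lambda$ to $\dagger$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is therefore at most a constant times the squared norm.

Survival to time $t$ has probability at most $e^{-\lambda t/3}$ under $Q_0$. The chain rule gives
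$$\mathrm{KL}(Q_0\|Q_\delta)\lesssim v^2\delta^2\lambda\sum_{0\le t<T}(1+t+\lambda t^2)e^{-\lambda t/3}\lesssim v^2\delta^2\lambda\tau^2.$$
We may take $\delta\asymp\min\{\lambda,\,1/(v\tau\sqrt{n\lambda})\}$. The larger of the separations in Steps 1 and 2 is of order $\mathcal R$. ∎
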